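# Laguerre Deconvolution Without a Noise Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the model $Z=X+Y$, with $X$ and $Y$ independent and nonnegative, when the law of $Y$ is unknown and no sample from it is available. Both laws are identified by that of $Z$ if $X$ belongs to the Bondesson class and $Y$ has all exponential moments. This class contains all completely monotone densities. For mixtures of exponential densities with rates in a compact interval, and for arbitrary noise with a lighter exponential tail, we prove that the minimax quadratic risk is polynomial in the sample size and we determine its exact exponent. For bounded noise, the exponent is the infimum of a harmonic measure over the complex zeros of the Laplace transform of the noise. A least squares estimator in the Laguerre basis attains it without knowing these zeros. The upper bound extends to mixed Gamma densities under a separation condition. For bounded noise we also obtain the exact exponent when a noise sample is available, and find a threshold below which this sample does not improve it.

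**Keywords:** convolution model, unknown noise, identifiability, Laguerre basis, mixed Gamma densities, minimax rates, harmonic measure.

**Mathematics Subject Classification:** primary 62G07; secondary 62C20, 30C85.

## 1. INTRODUCTION

Suppose that we observe
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1.1}$$
where all the $X_i$ and $Y_i$ are independent and nonnegative. The $X_i$ have density $f$, which we want to estimate. The $Y_i$ have an unknown law $g$, which need not have a density.

For known $g$, Mabon [13] expands $f$ in the Laguerre basis, where convolution by $g$ is a triangular Toeplitz matrix. Comte and Mabon [6] estimate this matrix from an auxiliary sample of $n_0$ noise values; see [20] for a regression counterpart. Their method is most effective for mixed Gamma densities. It is then nearly parametric, provided that $n_0$ is comparable to $n$ and that $g$ is a regular density whose Laplace transform has no zero in the right half-plane. They leave lower bounds open. Their risk bound is never smaller than $1/n_0$ in order, as is the case for the Fourier methods of [15], [12] and [5]. Indeed, the auxiliary sample is there to make the model identifiable.

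Several substitutes for a noise sample are known. One may use repeated measurements [4], or a noise law known up to scale [2]. Delaigle and Hall [7] treat symmetric noise and signals with no symmetric convolution factor. Gassiat, Le Corff and Lehéricy [8] treat multivariate signals with dependent components, and obtain logarithmic rates. None of these results covers one univariate sample with asymmetric noise of unknown shape.

This situation does occur. In fluorescence lifetime measurements, $X$ is a mixture of exponential variables and $g$ is the response of the instrument. Algorithms that fit both factors have been proposed there [3], [9], the first of them with Laguerre functions. We know of no risk bound for them.

We show that, for the densities best suited to the Laguerre method, most or all of the information needed about $g$ is already contained in the $Z_i$. Here is a special case. Let $f$ be any mixture of exponential densities with rates in $[a,b]$, and let $g$ be any law on $[0,T]$. With no noise sample, the minimax mean integrated squared error (MISE) is
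$$n^{-\theta_T+o(1)}$$
for an explicit $\theta_T\in(0,1)$. For example, $\theta_T\approx0.86$ when $a=1$, $b=2$ and $T=1$. With $n_0=\lfloor n^\nu\rfloor$ noise values, $0\le\nu\le1$, the exponent becomes $\max(\theta_T,\nu)$. We also find the local minimax exponent at each noise law, and one estimator attains all these exponents. For general mixed Gamma densities and bounded noise, a noise sample whose size tends to infinity arbitrarily slowly gives a polynomial rate in $n$, unless the two Laplace transforms share a zero.

The analytic tools are classical. The upper bound combines the two-constants theorem with the usual solution of the additive Cousin problem [10]. Analytic continuation was used for deconvolution in [14] and [8], and three-lines inequalities give sharp statistical exponents in [16]. Our identification argument is related to the uniqueness of Wiener–Hopf factorizations; see [11, Lemma 4] for the difference of two nonnegative variables.

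Section 2 contains the identifiability theorem and defines the estimator. Section 3 gives the upper and lower bounds, examples, and the role of the two sample sizes. Section 4 removes the need to know $b$, and Section 5 lists open questions. Proofs are in Section 6, and Section 7 recalls the standard results that they use.

## 2. ESTIMATION PROCEDURE

### 2.1. Model, Notation and Identifiability

Let $h=f\star g$ be the density of $Z_1$. Capital letters denote Laplace transforms, so that $F(s)=\mathbb E e^{-sX_1}$ and $H=FG$. The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. We allow an independent sample $Y'_1,\dots,Y'_{n_0}$ from $g$, with $0\le n_0\le n$. The main case is $n_0=0$.

Let $\mathcal B$ be the set of laws whose Laplace transform has the form
$$F(s)=\exp\Big(-\int_{(0,\infty)}\frac{s}{s+\lambda}\,\sigma(d\lambda)\Big),\qquad \sigma\ge0,\quad\int\frac{\sigma(d\lambda)}{1+\lambda}<\infty. \tag{2.1}$$
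This is the Bondesson class with left endpoint $0$. It is closed under convolution. It contains all completely monotone densities, as well as the Gamma, lognormal and inverse Gaussian laws; see [1] and [18, Ch. 9].

**Theorem 2.1.** *Let $f_1,f_2\in\mathcal B$, and let $g_1,g_2$ have finite exponential moments of all orders. If $f_1\star g_1=f_2\star g_2$, then $f_1=f_2$ and $g_1=g_2$.*

### 2.2. Assumptions

Fix $0<a<b$, integers $1\le r\le J$, and $\alpha_0\in(0,1]$. Let $\mathcal M$ be the set of mixed Gamma densities
$$f(x)=\int\frac{\lambda^jx^{j-1}e^{-\lambda x}}{(j-1)!}\,\mu(dj,d\lambda),$$
where $\mu$ is a probability measure on $\{r,\dots,J\}\times[a,b]$ with $\mu(j=r)\ge\alpha_0$. Every finite Gamma mixture with integer shapes lies in such a class. When $r=J=1$ we write $\mathcal E$ for $\mathcal M$. This is the set of all exponential mixtures with rates in $[a,b]$.

From now on, $f\in\mathcal F$ and $g\in\mathcal G$, where the two classes satisfy the following conditions.

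**(A1)** $\mathcal F$ is a subset of $\mathcal M$ that is closed in $\mathbb L^2(\mathbb R^+)$.

**(A2)** $\mathcal G$ is a weakly closed set of laws on $\mathbb R^+$. For a fixed $\beta\in(b,\infty]$, we have $\sup_{g\in\mathcal G}\int e^{uy}g(dy)<\infty$ for every $u<\beta$.

There are two main examples of (A2). The class $\mathcal G_T$ consists of all laws on $[0,T]$, and has $\beta=\infty$. For $\beta<\infty$ and $M>1$, the class $\mathcal G_{\beta,M}$ consists of all laws with $\mathbb P(Y>y)\le Me^{-\beta y}$ for every $y\ge0$.

One cannot allow $\beta<b$. Two exponential laws with distinct rates in $[a\vee\beta,b]$ could then be exchanged between signal and noise.

### 2.3. Laguerre Basis and Least Squares Estimator

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, where $L_k$ is the Laguerre polynomial of degree $k$. Put $\psi_k(x)=e^{ax/2}\varphi_k(x)$. For a law $\nu$, set $c_k(\nu)=\int\psi_k\,d\nu$ and $\vec\nu_m=(c_k(\nu))_{0\le k<m}$. The generating function of the $L_k$ gives
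$$\sum_{k\ge0}c_k(\nu)w^k=\frac{\sqrt2}{1-w}\int e^{-s(w)x}\nu(dx),\qquad s(w)=\frac{1+w}{1-w}-\frac a2. \tag{2.2}$$
The map $w\mapsto s(w)$ sends the unit disc onto the half-plane $\Pi=\{\Re s>-a/2\}$.

As in [13] and [6], it follows that $\vec h_m=\mathbf G_m\vec f_m$. Here $\mathbf G_m$ is the lower triangular Toeplitz matrix whose first column has entries $2^{-1/2}(c_k(g)-c_{k-1}(g))$, with $c_{-1}=0$. These entries are the Taylor coefficients of $G(s(w))$.

We fit the matrix together with the vector. Take any $m\ge1\vee\log^2n$. Let $\hat h_m$ and $\hat g_m$ be the coefficient vectors of the empirical laws of the $Z_i$ and of the $Y'_i$. Define
$$\|x\|_*^2=\sum_{k<m}\frac{x_k^2}{(k+1)^{2J+2}},\qquad \Lambda_n(f,g)=n\|\mathbf G_m\vec f_m-\hat h_m\|_*^2+n_0\|\vec g_m-\hat g_m\|_*^2 .$$
The second term is absent when $n_0=0$. The estimator is a measurable choice of
$$(\tilde f,\tilde g)\in\operatorname*{argmin}_{\mathcal F\times\mathcal G}\Lambda_n . \tag{2.3}$$
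It exists because the criterion is continuous and the classes are compact (Section 6.1).

### 2.4. A Convex Version

For exponential mixtures, the bilinear problem (2.3) can be replaced by a convex one. Build $\mathbf F_m$ from $f$ in the way that $\mathbf G_m$ is built from $g$. Then $\mathbf F_m^{-1}\vec h_m=\vec g_m$. Let $(\check f,\check g)$ minimize, over $\mathcal E\times\mathcal G$,
$$\sum_{k<m}(k+1)^{-2J-5}\big[\mathbf F_m^{-1}\hat h_m-\vec g_m\big]_k^2 . \tag{2.4}$$

**Lemma 2.2.** *The set $\{\mathbf F_m^{-1}:f\in\mathcal E\}$ is convex.*

If $\mathcal G$ is convex, as in both examples, (2.4) is therefore a convex problem in $2m$ real unknowns.

## 3. STUDY OF THE $\mathbb L^2$ RISK

### 3.1. Definition of the Exponent

For $f\in\mathcal M$, the transform $F$ extends holomorphically to the complement of the segment $K=[-b,-a]$. Put
$$\Omega=\{-\beta<\Re s<-a/2\}\setminus K .$$
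Let $\omega$ be the bounded harmonic function on $\Omega$ with boundary value $1$ on the line $\Re s=-a/2$, and $0$ on the rest of the boundary. It is continuous on $\overline\Omega$. We extend it by $1$ on $\Pi$.

**Lemma 3.1.**

(i) *For $-\beta<x<-a/2$, the function $\omega(x+iy)$ is even in $y$ and strictly increasing in $|y|$.*

(ii) *If $\beta<\infty$, then $\partial_x^2\omega<0$ on $(-\beta,-b)$, and $\omega$ has a unique maximum point $x_*$ on this interval. Put $\theta_*=\omega(x_*)$. For large $\varrho$, we have $\omega>\theta_*$ on $\{\Re s\ge x_*,\ |\Im s|\ge\varrho\}$.*

(iii) *If $\beta=\infty$, then $\omega(s)\to1$ as $s\to\infty$.*

When $\beta=\infty$, we set $x_*=-\infty$ and $\theta_*=1$. The exponent of a noise law is
$$\boxed{\ \theta(g)=\theta_*\wedge\inf\{\omega(z):\ G(z)=0,\ \Re z>x_*\}.\ } \tag{3.1}$$
For $\mathcal U\subset\mathcal G$, let $\theta(\mathcal U)=\inf_{g\in\mathcal U}\theta(g)$. We also need the sets
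$$A(\mathcal F)=K\cup\bigcup_{f\in\mathcal F}\{F=0\},\qquad B(g)=\{\Re s\le x_*\}\cup\{G=0\}.$$
We say that $(\mathcal F,\mathcal U)$ is *separated* if $A(\mathcal F)\cap B(g)=\emptyset$ for all $g\in\mathcal U$.

Since $G>0$ on $(-\beta,\infty)$, the set $B(g)$ never meets $K$. This gives the following cases.

- For $\mathcal F=\mathcal E$, separation always holds. Indeed, $F(s)=\int\lambda(\lambda+s)^{-1}\mu(d\lambda)$ is nonreal off the real axis and has constant sign on each side of $K$.
- It also always holds for the class of convolutions of $r$ elements of $\mathcal E$. These are scale mixtures of Gamma densities of shape $r$.
- For $\mathcal G_T$, it holds exactly when $A(\mathcal F)\subset\{|\Im s|<\pi/T\}$ (Section 3.4). Since $A(\mathcal M)$ is bounded, the whole class $\mathcal M$ is covered when $T$ is small.

### 3.2. Upper Bounds on the MISE

**Theorem 3.2.** *Assume* (A1) *and* (A2). *Let $\mathcal U\subset\mathcal G$ be weakly closed, with $(\mathcal F,\mathcal U)$ separated. Then $\theta(\mathcal U)>0$. For every $0<t<\theta(\mathcal U)$ there is a constant $C$ such that, for all $0\le n_0\le n$,*
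$$\sup_{f\in\mathcal F,\ g\in\mathcal U}\mathbb E\|\tilde f-f\|^2\le Cn^{-t}.$$
*If $\mathcal F=\mathcal E$, the same bound holds for $\check f$.*

The estimators do not depend on $\mathcal U$ or $t$. The choice $\mathcal U=\mathcal G$ gives a uniform rate. The choice $\mathcal U=\{g\}$ shows that they adapt to the zeros of the true noise. No condition is placed on the decay of the characteristic function of $g$, and it may vanish.

### 3.3. Lower Bounds

Define the minimax risk
$$\mathcal R_{n,n_0}(\mathcal F,\mathcal U)=\inf_{\hat f}\sup_{f\in\mathcal F,\ g\in\mathcal U}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all estimators based on the two samples. Let $\mathcal U_\delta(g)$ be the set of laws in $\mathcal G$ within total variation distance $\delta$ of $g$. This set is weakly closed.

**Theorem 3.3.** *Let $\mathcal G$ be $\mathcal G_T$ or $\mathcal G_{\beta,M}$. Let $g\in\mathcal G$, $\delta>0$ and $t>\theta(g)$. There is $c>0$ such that, for large $n$,*
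$$\mathcal R_{n,0}(\mathcal E,\mathcal U_\delta(g))\ge cn^{-t}.$$
*If $\mathcal G=\mathcal G_T$, then also $\mathcal R_{n,n_0}(\mathcal E,\mathcal U_\delta(g))\ge c\,(n^{-t}\wedge n_0^{-1})$ for $1\le n_0\le n$.*

Together, the two theorems give our main result.

**Corollary 3.4.** *Let $\mathcal G$ be $\mathcal G_T$ or $\mathcal G_{\beta,M}$, and let $\mathcal F\supset\mathcal E$.*

(i) *If $(\mathcal F,\mathcal G)$ is separated, then $\mathcal R_{n,0}(\mathcal F,\mathcal G)=n^{-\theta(\mathcal G)+o(1)}$.*

(ii) *If $(\mathcal F,\{g\})$ is separated, then $\theta(g)$ is the local minimax exponent at $g$. That is, the lower and upper limits as $n\to\infty$ of*
$$-\frac{\log\mathcal R_{n,0}(\mathcal F,\mathcal U_\delta(g))}{\log n}$$
*both tend to $\theta(g)$ as $\delta\to0$.*

*The estimator $\tilde f$ attains these exponents. For $\mathcal F=\mathcal E$, both separation conditions hold automatically.*

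### 3.4. Rates of Convergence and Examples

For $\beta=\infty$, the function $\omega$ is explicit. With $k=a/(2b-a)$, we have on $\Omega$
$$\omega(s)=1-\frac1{\mathcal I(1)}\Re\,\mathcal I\Big(-\frac{2b-a}{2s+a}\Big),\qquad \mathcal I(\zeta)=\int_0^\zeta\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}} . \tag{3.2}$$
Indeed, $\mathcal I$ maps the first quadrant onto a rectangle. The imaginary half-axis and the segment $[1,1/k]$ go to the two vertical sides, and one reflects across the horizontal sides.

**Arbitrary bounded noise.** If $g\in\mathcal G_T$ and $|\Im s|<\pi/T$, then the numbers $e^{-sy}$, $0\le y\le T$, lie in an open half-plane bounded by a line through $0$. So $G(s)\ne0$. Every other $s$ is a zero for some law on the two points $0$ and $\pi/|\Im s|$. Lemma 3.1 and (3.2) give
$$\theta_T:=\theta(\mathcal G_T)=\min_{x\in\mathbb R}\omega(x+i\pi/T)\in(0,1),\qquad \theta_T=1-\frac{(2b-a)T}{4\pi\,\mathcal I(1)}+O(T^3)\quad(T\to0).$$

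**Nearly parametric cases.** For $\beta=\infty$, we have $\theta(g)=1$ exactly when $G$ has no zero in $\{\Re s<-a/2\}$. This holds for Poisson noise. It also holds for every nondecreasing density on $[0,T]$, in particular the uniform one. In that case $se^{sT}G(s)$ is a positive mixture of the functions $e^{su}-1$, $u>0$, which have negative real part when $\Re s<0$. For these laws and $f\in\mathcal E$, the risk is at most $n^{-1+o(1)}$ with no noise sample.

**Truncated exponential noise.** If $g$ has density proportional to $e^{-\mu y}\mathbf 1_{[0,T]}(y)$ with $\mu>a/2$, then $\theta(g)=\omega(-\mu+2\pi i/T)<1$. Thus the costly zeros are in the left half-plane, whereas condition (C2) of [6] excludes zeros in the right half-plane.

**Gamma noise.** A Gamma law with rate larger than $\beta$ lies in $\mathcal G_{\beta,M}$ for large $M$. Its transform has no zeros, so its local exponent is $\theta_*$.

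### 3.5. Comparison with Rates Using a Noise Sample

**Theorem 3.5.** *Assume* (A1) *and* (A2), *and let $1\le n_0\le n$.*

(i) *For every $t<1$, we have $\sup_{\mathcal F\times\mathcal G}\mathbb E\|\tilde f-f\|^2\le Cn_0^{-t}$. No separation is needed.*

(ii) *Let $\mathcal G=\mathcal G_T$ and $\mathcal F\supset\mathcal E$, with $(\mathcal F,\mathcal G_T)$ separated. If $n_0=\lfloor n^\nu\rfloor$ with $0\le\nu\le1$, then*
$$\mathcal R_{n,n_0}(\mathcal F,\mathcal G_T)=n^{-\max(\theta_T,\nu)+o(1)},$$
*and $\tilde f$ attains this exponent.*

(iii) *Let $\mathcal F=\mathcal M$, and fix $(f,g)$ such that $F$ has no zero in $B(g)$. If $n_0\to\infty$, however slowly, then $\|\tilde f-f\|^2=O_{\mathbb P}(n^{-t})$ for every $t<\theta(g)$.*

By (ii), the noise sample improves the exponent only when its size exceeds $n^{\theta_T}$. In (iii), its only role is to indicate which zeros of $H$ belong to $F$. For $\beta=\infty$, the hypothesis of (iii) says only that $F$ and $G$ have no common zero.

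## 4. MODEL SELECTION AND ADAPTATION

The dimension $m$ needs no selection, since every $m\ge\log^2n$ works. The endpoint $b$ can be chosen from the data.

Let $n_0=0$, and let $\mathcal E_{b'}$ be the class of exponential mixtures with rates in $[a,b']$. Define $\hat b$ as the smallest $b'\ge a$ such that
$$\min_{\mathcal E_{b'}\times\mathcal G}\Lambda_n\le\log n .$$
Let $\tilde f_{\hat b}$ be the first component of a corresponding minimizer. If there is no such $b'$, define it arbitrarily.

**Proposition 4.1.** *Suppose that $f\in\mathcal E_b$ for an unknown $b\in(a,\beta)$, and that $g\in\mathcal G$. Then $\|\tilde f_{\hat b}-f\|^2=O_{\mathbb P}(n^{-t})$ for every $t<\theta(g)$, where $\theta(g)$ is computed with this $b$.*

## 5. CONCLUDING REMARKS

For exponential mixtures under lighter-tailed noise, the matrix operator can be recovered from the contaminated sample alone. Formula (3.1) measures the cost of doing so.

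Several questions remain open. We determine the exponents but not the factors $n^{o(1)}$. The estimator uses the lower endpoint $a$ and the class $\mathcal G$, and we have not studied adaptation to them or numerical performance. Finally, Theorem 2.1 covers many more densities than our risk bounds do. By (3.2), $\theta_T\to0$ as $b\to\infty$, so rates over the larger class must be of a different nature.

## 6. PROOFS

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $n_0$, $m$ or the data. In the upper bounds, they are uniform over the classes considered.

For a function $\Delta$ on $\Pi$ and $\varepsilon\in(0,1]$, we write $\Delta\prec\varepsilon$ if $\sup_L|\Delta|\le C_L\varepsilon$ for each compact $L\subset\Pi$, with constants $C_L$ of this kind.

### 6.1. Preliminary Results

**Compactness.** The class $\mathcal M$ is the continuous image in $\mathbb L^2$ of a weakly compact set of mixing measures. Hence $\mathcal F$ is compact. The transforms $F$ are locally uniformly bounded off $K$. By Vitali's theorem, $(f,s)\mapsto F(s)$ is continuous on $\mathcal F\times(\mathbb C\setminus K)$. Uniformly over $\mathcal M$,
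$$s^rF(s)=\int\lambda^r\mu(\{r\},d\lambda)+O(1/|s|)\qquad(s\to\infty), \tag{6.1}$$
and the integral is at least $\alpha_0a^r$. So the zeros of the $F$ lie in a fixed disc, and $A(\mathcal F)$ is compact.

By (A2), $\mathcal G$ is weakly compact and $(g,s)\mapsto G(s)$ is continuous on $\mathcal G\times\{\Re s>-\beta\}$. Therefore $B(\mathcal U)=\bigcup_{g\in\mathcal U}B(g)$ is closed whenever $\mathcal U$ is. By (2.2), the coefficients $c_k$ are continuous on both classes.

**Proof of Lemma 3.1.** Evenness follows from the symmetry of $\Omega$. Fix $y_0>0$. The function $\omega(\bar s+2iy_0)-\omega(s)$ is bounded and harmonic on $\Omega\cap\{\Im s<y_0\}$. It is positive on $K$ and zero on the rest of the boundary. By Theorem 7.1 it is positive inside, which proves (i).

Let $\beta<\infty$. By (i) and the minimum principle, the harmonic function $\partial_y\omega$ is positive in the upper half of the strip. It vanishes on $(-\beta,-b)$. Hopf's lemma gives $\partial_y^2\omega>0$ on that interval, so $\partial_x^2\omega<0$ there. Since $\omega$ vanishes at both ends, it has a unique interior maximum.

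Put $\ell(s)=(\Re s+\beta)/(\beta-a/2)$, or $\ell\equiv1$ if $\beta=\infty$. By Theorem 7.1, $\ell-\omega$ is positive on $\Omega$. By the same theorem it is at most a multiple of the Green function of $\{-\beta<\Re s<-a/2\}$ with pole at $-a$. It therefore tends to $0$ at infinity. This proves (iii). Since $\ell(x_*)>\theta_*$, it also completes (ii). □

**Lemma 6.1.** *Let $(f,g)$ be the true pair and $\Xi=\Lambda_n(f,g)$. Then $\mathbb E\Xi\le C$. If $(f_2,g_2)\in\mathcal F\times\mathcal G$ and $\ell\ge\max\{1,\Xi,\Lambda_n(f_2,g_2)\}$, then*
$$H_2-H\prec1\wedge\sqrt{\ell/n},\qquad G_2-G\prec1\wedge\sqrt{\ell/n_0}.$$

*Proof.* We have $|\varphi_k|\le\sqrt2$ and
$$2x\varphi_k=(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1}.$$
Iterating gives $(1+x)^J|\varphi_k(x)|\le C(k+1)^J$. Since $f(x)\le C(1+x)^{J-1}e^{-ax}$,
$$\mathbb E\psi_k(Z_1)^2\le C(k+1)^{2J}\,\mathbb Ee^{aY_1}\ \mathbb E\big[e^{aX_1}(1+X_1)^{-2J}\big]\le C(k+1)^{2J}.$$
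Also $\mathbb E\psi_k(Y_1)^2\le C$. Hence $\mathbb E\Xi\le C\sum_k(k+1)^{-2}$.

By the triangle inequality, the first $m$ coefficients of $h_2$ and $h$ differ by at most $2\sqrt{\ell/n}$ in the norm $\|\cdot\|_*$. All their coefficients are bounded by a constant. A compact set $L\subset\Pi$ lies in the image of some disc $|w|\le\rho<1$. By (2.2) and the Cauchy–Schwarz inequality,
$$\sup_L|H_2-H|\le C_L\big(\sqrt{\ell/n}+\rho^m\big).$$
Now $\rho^m\le C_L/n$, and the left side is also bounded by a constant. The proof for $G$ is the same. □

The next lemma is a version of the two-constants theorem that needs only local bounds. Put $\Omega_0=\{\Re s>-\beta\}\setminus K$.

**Lemma 6.2.** *Let $\Delta$ be holomorphic on $\Omega_0$, with $\sup_L|\Delta|\le C_L$ for each compact $L\subset\Omega_0$. Suppose that $\Delta\prec\varepsilon$. If $L\subset\Omega_0$ is compact and $0<t<\min_L\omega$, then $\sup_L|\Delta|\le C\varepsilon^t$.*

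*Proof.* Let $s$ range over a compact subset of $\overline\Pi$. Apply Hadamard's three-circles theorem with centre $s+\delta$ and radii $\delta/2<\delta<a/4$. The smallest discs stay in a compact subset of $\Pi$, and the largest stay in a compact subset of $\Omega_0$. We get
$$|\Delta(s)|\le C\varepsilon^{1-\tau},\qquad\tau=\frac{\log2}{\log(a/(2\delta))}. \tag{6.2}$$
Here $\tau>0$ can be made arbitrarily small.

On $\overline\Omega$ define
$$\omega_\tau(s)=(1-\tau)\omega(s)-\tau\big(1+\log(2|s|/a)\big),$$
and let $O=\{s\in\Omega:\omega_\tau(s)>0\}$. This open set is bounded and $\omega\ge\tau$ on its closure. So $\overline O$ is a compact subset of $\Omega_0$.

At a boundary point of $O$, either $\omega_\tau=0$, or $\Re s=-a/2$ and (6.2) applies. In both cases the subharmonic function $\log|\Delta|+\omega_\tau\log(1/\varepsilon)$ is at most $C$. Hence $|\Delta|\le C\varepsilon^{\omega_\tau}$ on $O$. To finish, choose $\tau$ so small that $1-\tau\ge t$ and $\omega_\tau\ge t$ on $L\cap\Omega$. □

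### 6.2. Proofs of Results of Section 2

**Proof of Theorem 2.1.** Write $F_i=e^{-\Phi_i}$ as in (2.1). The functions $\Phi_i$ are holomorphic off $(-\infty,0]$. The functions $G_i$ are entire and positive on $\mathbb R$.

Fix $\varrho>0$. On a thin rectangle around $(-\varrho,\varrho)$, the quotient $G_2/G_1$ has a holomorphic logarithm that is real on the real axis. This logarithm equals $\Phi_2-\Phi_1$ on $(0,\varrho)$, and hence on the upper half of the rectangle. As $\varrho$ is arbitrary,
$$\Im(\Phi_2-\Phi_1)(-x+iy)=\int\frac{y}{(\lambda-x)^2+y^2}\,\lambda\,(\sigma_2-\sigma_1)(d\lambda)$$
tends to $0$ locally uniformly in $x$ as $y\downarrow0$. This Poisson integral also converges vaguely to $\pi\lambda(\sigma_2-\sigma_1)(d\lambda)$. Thus $\sigma_1=\sigma_2$, so $F_1=F_2$ and then $G_1=G_2$. □

**Proof of Lemma 2.2.** The first column of $\mathbf F_m^{-1}$ consists of Taylor coefficients of $1/F(s(w))$. It suffices to show that $\{1/F:f\in\mathcal E\}$ is convex.

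Each function in this set is holomorphic off $K$ and has positive imaginary part in the upper half-plane. It is positive on $(-a,\infty)$, negative on $(-\infty,-b)$, equal to $1$ at $0$, and equivalent to a positive multiple of $s$ at infinity. A convex combination has the same properties. By Theorem 7.3, its reciprocal is the transform of an element of $\mathcal E$. □

### 6.3. Proof of Theorem 3.2

For $0<t<\theta_*$, let
$$E_t=\{s:\ \Re s\ge x_*,\ \omega(s)\le t\}.$$
By Lemma 3.1, this is a compact subset of $\{\Re s>x_*\}$. It is disjoint from $B(g)$ exactly when $t<\theta(g)$. As $t\downarrow0$, these sets decrease to $K$, which does not meet the closed set $B(\mathcal U)$. Therefore $\theta(\mathcal U)>0$.

The main step is a stability inequality for the factorization $H=FG$.

**Proposition 6.3.** *Let $(\mathcal F,\mathcal U)$ be separated, with $\mathcal U$ closed, and let $0<t<\theta(\mathcal U)$. Let $f_1,f_2\in\mathcal F$, $g_1\in\mathcal U$ and $g_2\in\mathcal G$. If $H_1-H_2\prec\varepsilon$, then $\|f_1-f_2\|\le C\varepsilon^t$.*

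*Proof.* The compact set $E=A(\mathcal F)\cup E_t$ is disjoint from $B(\mathcal U)$. Fix a smooth function $\xi:\mathbb C\to[0,1]$ that equals $1$ near $E$ and has compact support in $\mathbb C\setminus B(\mathcal U)$. Define
$$W=\xi\,\frac{G_2}{G_1}+(1-\xi)\,\frac{F_1}{F_2}.$$
Each quotient is holomorphic near the support of its coefficient, so $W$ is smooth on $\mathbb C$. We have $W(0)=1$. By (6.1), $W$ has a finite limit $W(\infty)$ at infinity. Moreover,
$$\bar\partial W=\Big(\frac{G_2}{G_1}-\frac{F_1}{F_2}\Big)\bar\partial\xi=\frac{H_2-H_1}{F_2G_1}\,\bar\partial\xi .$$

The support $L$ of $\bar\partial\xi$ is compact and disjoint from $E\cup B(\mathcal U)$. Thus $L\subset\Omega_0$ and $\min_L\omega>t$. By compactness of $\mathcal F\times\mathcal U\times L$, we have $|F_2G_1|\ge c$ on $L$. Lemma 6.2 now gives $|\bar\partial W|\le C\varepsilon^t\mathbf 1_L$.

By Theorem 7.2, $|W-W(\infty)|\le C\varepsilon^t$ on the whole plane. Since $W(0)=1$, it follows that
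$$\sup_{\mathbb C}|W-1|\le C\varepsilon^t .$$

Off $K$, the definition of $W$ can be rewritten as
$$F_1-F_2=F_2(W-1)+\xi\,\frac{H_1-H_2}{G_1}.$$
On the imaginary axis, the last term is supported in a fixed segment and is bounded by $C\varepsilon$, because $|G_1|\ge c$ on the support of $\xi$. Plancherel's formula gives $\|f_1-f_2\|\le C\varepsilon^t\|f_2\|+C\varepsilon$. □

Apply Lemma 6.1 to $(\tilde f,\tilde g)$ with $\ell=1+\Xi$. Then apply Proposition 6.3 with $(f_1,g_1)=(f,g)$. We obtain
$$\mathbb E\|\tilde f-f\|^2\le Cn^{-t}\,\mathbb E(1+\Xi)^t\le Cn^{-t}.$$

It remains to treat $\check f$. Let $\|\cdot\|_{**}$ be the weighted norm appearing in (2.4), and put $e=\hat h_m-\vec h_m$. Then $\|e\|_*^2\le\Xi/n$.

For every element of $\mathcal E$, the function $1/F$ has positive real part on $\Pi$. By Carathéodory's coefficient inequality, the entries of $\mathbf F_m^{-1}$ are bounded by $2/F(s(0))\le C$. Hence, uniformly over $\mathcal E$,
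$$|[\mathbf F_m^{-1}e]_k|\le C(k+1)^{J+3/2}\|e\|_*,\qquad\|\mathbf F_m^{-1}e\|_{**}\le C\|e\|_* .$$
Comparing the values of (2.4) at the minimizer and at the true pair gives
$$\|\check{\mathbf F}_m^{-1}\vec h_m-\vec{\check g}_m\|_{**}\le C\|e\|_* .$$
This vector consists of the first $m$ Taylor coefficients of $\sqrt2(1-w)^{-1}(H/\check F-\check G)(s(w))$. The $k$th coefficient of this function is $O(k+1)$ for all $k$. As in Lemma 6.1, we get $H/\check F-\check G\prec1\wedge\sqrt{(1+\Xi)/n}$. Since $\check F$ is bounded on $\Pi$, the same bound holds for $H-\check F\check G$. Proposition 6.3 completes the proof. □

### 6.4. Proof of Theorem 3.3

If $\theta(g)=1$, keep $g$ fixed and take two exponential densities whose rates differ by $cn^{-1/2}$. Convolution does not increase the Kullback–Leibler divergence, so Theorem 7.4 gives the bound $c/n$. From now on, assume $\theta(g)<1$.

**Step 1. The base point.** Let $p$ be the uniform density on $[0,T]$ in the case of $\mathcal G_T$, and the exponential density of rate $\beta$ in the case of $\mathcal G_{\beta,M}$. Put $g_0=(1-\tau)g+\tau p$, with $0<\tau\le\delta/2$ small. There are two cases.

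*Case A: $\theta(g)<\theta_*$.* By Hurwitz's theorem, for small $\tau$ the transform $G_0$ has a zero $z_1$ with $\Re z_1>x_*$ and $\vartheta:=\omega(z_1)<t\wedge\theta_*$. This zero is not real and lies in $\Omega$.

*Case B: $\theta(g)=\theta_*<1$.* Then $\beta<\infty$, and we put $\vartheta=\theta_*<t$.

Choose $\sigma\in(a/2,a)$ so close to $a/2$ that $\omega(-\sigma)>\vartheta$ and $\vartheta/\omega(-\sigma)<t$. In Case A, require also that $\Re z_1<-\sigma$. Let
$$Q=\{x_1\le\Re z\le-\sigma,\ |\Im z|\le\varrho\},$$
where $x_1=x_*$ if $\beta<\infty$ and $x_1=-\varrho$ otherwise. By Lemma 3.1 we can fix $\varrho$ so large that $K$ is interior to $Q$ and the following holds.

- In Case A, $z_1$ is interior to $Q$ and $\min_{\partial Q}\omega>\vartheta$.
- In Case B, $\omega>\vartheta$ on $\partial Q\setminus\{x_*\}$.

Fix also a thin ellipse $\Gamma$ with foci $-b$ and $-a$, inside $Q$, such that $G_0$ has no zero on or inside $\Gamma$. Closed contours are oriented counterclockwise and vertical lines upwards.

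For the signal, put $\lambda(\varsigma)=\frac{a+b}2-\frac{b-a}2\cos\varsigma$ and
$$f_0(x)=\frac{\sqrt{ab}}\pi\int_0^\pi e^{-\lambda(\varsigma)x}\,d\varsigma,\qquad F_0(s)=\frac{\sqrt{ab}}{\sqrt{(s+a)(s+b)}}.$$
Then $f_0\in\mathcal E$ and $f_0(x)\le Ce^{-ax}$. For each $a'>a$, we also have $f_0(x)\ge ce^{-a'x}$.

**Step 2. The perturbation.** The domain $\Omega$ is doubly connected. Choose $\kappa>0$ such that $\kappa$ times the period around $K$ of the harmonic conjugate of $\omega$ lies in $2\pi\mathbb Z$. There is then a holomorphic function $\Psi$ on $\Omega$ with $|\Psi|=e^{-\kappa\omega}$. We normalize it by $\Psi(-\sigma)>0$, so that $\Psi(\bar z)=\overline{\Psi(z)}$.

Let $P$ be the monic polynomial whose zeros are those of $G_0$ in $Q$, with multiplicities. In Case A, remove from $P$ one factor $(z-z_1)(z-\bar z_1)$. The polynomial $P$ is real and has no real zero. For an integer $N\ge1$, define
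$$\phi(z)=\frac{(\alpha+\alpha'z)P(z)}{(1-z)^{3+\deg P}}\,\Psi(z)^N .$$
In Case B, take $\alpha=1$ and $\alpha'=0$. In Case A, choose real $\alpha,\alpha'$ with $|\alpha+\alpha'z_1|=1$ such that the residue of $\phi(z)/(z(1-z)G_0(z))$ at $z_1$ is positive. This is possible, with $\alpha$ and $\alpha'$ bounded in $N$, because $z_1\notin\mathbb R$.

Below, no constant depends on $N$. We have
$$|\phi(z)|\le C|1-z|^{-2}e^{-\kappa N\omega(z)}\qquad(z\in\Omega). \tag{6.3}$$
The quotient $\phi/G_0$ is holomorphic near $Q\setminus K$, except for simple poles at $z_1$ and $\bar z_1$ in Case A.

Define the real functions
$$d(x)=\frac1{2\pi i}\int_{\Re z=-\sigma}\phi(z)e^{zx}\,dz\quad(x>0),\qquad u(x)=\frac1{2\pi i}\oint_\Gamma\frac{\phi(z)}{G_0(z)}e^{zx}\,dz\quad(x\in\mathbb R).$$
Put $u_+=u\mathbf 1_{\mathbb R^+}$, and define on $(0,\infty)$
$$v=d-u_+\star g_0 . \tag{6.4}$$
By (6.3) and Lemma 3.1(i),
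$$|d(x)|\le Ce^{-\kappa N\omega(-\sigma)}e^{-\sigma x}. \tag{6.5}$$

Move the line in the definition of $d$ across $K$, to $\Re z=-\sigma'$ with $b<\sigma'<\beta$. This gives
$$d(x)=\frac1{2\pi i}\oint_\Gamma\phi(z)e^{zx}\,dz+d_1(x),\qquad|d_1(x)|\le Ce^{-\sigma'x},$$
with $C$ independent of $\sigma'$. Letting $\sigma'\uparrow\beta$ shows that $|d_1(x)|\le Ce^{-\beta x}$ if $\beta<\infty$, and that $d_1=0$ if $\beta=\infty$. By Fubini's theorem, the contour term equals $\int u(x-y)g_0(dy)$. Therefore
$$v(x)=d_1(x)+\int_{y>x}u(x-y)\,g_0(dy). \tag{6.6}$$

For some $b'<\beta$, we have $|u(-x)|\le Ce^{b'x}$ for $x\ge0$. In the case of $\mathcal G_T$, (6.6) shows that $v$ is bounded and vanishes beyond $T$. In the case of $\mathcal G_{\beta,M}$, summing over unit intervals in $y$ gives $|v(x)|\le Ce^{-\beta x}$. In both cases,
$$|v|\le Cp. \tag{6.7}$$

The Laplace transform of $u_+$ is
$$U(s)=\frac1{2\pi i}\oint_\Gamma\frac{\phi(z)}{G_0(z)}\frac{dz}{s-z}.$$
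By shrinking the contour, $U$ extends holomorphically to $\mathbb C\setminus K$, and $U(\infty)=0$. For $s\notin K$ inside the original $\Gamma$, the extension equals the displayed expression plus $\phi(s)/G_0(s)$. So $|U|\le C$ near $K$, and then everywhere by the maximum principle.

Apply Cauchy's formula to $F_0U$ on the ellipses $z=-\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$, where $|\zeta|>1$ is constant. On them, $F_0(z)\,dz=\sqrt{ab}\,d\zeta/\zeta$. Let $|\zeta|\downarrow1$. Fatou's theorem on radial limits and dominated convergence give
$$F_0(s)U(s)=\frac{\sqrt{ab}}\pi\int_0^\pi\frac{\rho(\varsigma)}{s+\lambda(\varsigma)}\,d\varsigma,\qquad|\rho|\le C, \tag{6.8}$$
where $\rho$ is the real part of the boundary value of $U$.

**Step 3. The two hypotheses.** For $0<\eta\le\eta_0$, put
$$f_\pm^\circ=f_0\pm\eta\,f_0\star u_+,\qquad g_\pm^\circ=g_0\pm\eta v .$$
Let $f_\pm$ and $g_\pm$ be these objects divided by their total masses, which are $1+O(\eta)$. Fix $\eta_0$ small, independently of $N$.

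By (6.8), $f_\pm\in\mathcal E$ and $f_\pm\ge cf_0$. By (6.7), $g_\pm\ge cg_0$, and $g_\pm$ is within total variation distance $\tau+C\eta\le\delta$ of $g$. In the case of $\mathcal G_T$, the laws $g_\pm$ are supported by $[0,T]$. In the case of $\mathcal G_{\beta,M}$, their tails are at most
$$\frac{(1-\tau)M+\tau+C\eta}{1-C\eta}\,e^{-\beta y}\le Me^{-\beta y},$$
since $M>1$. Thus $g_\pm\in\mathcal U_\delta(g)$.

**Step 4. The laws of the data are close.** Let $h_\pm=f_\pm\star g_\pm$. The terms in $\eta^2$ cancel in the following difference, so (6.4) gives
$$f_+^\circ\star g_+^\circ-f_-^\circ\star g_-^\circ=2\eta\,f_0\star d .$$
Hence $h_+/h_-$ is a constant plus a bounded multiple of $\eta(f_0\star d)/h_-$. Taking its variance under $h_-$, we get
$$\chi^2(h_+,h_-)\le C\eta^2\int\frac{(f_0\star d)^2}{f_0\star g_0}.$$
By (6.5), $|f_0\star d|(x)\le Ce^{-\kappa N\omega(-\sigma)}xe^{-\sigma x}$. Since $f_0$ is decreasing,
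$$f_0\star g_0(x)\ge f_0(x)\,g_0([0,x])\ge c(x\wedge1)e^{-a'x},$$
where we take $a<a'<2\sigma$. It follows that
$$\chi^2(h_+,h_-)\le Ce^{-2\kappa N\omega(-\sigma)}. \tag{6.9}$$
The same variance argument gives
$$\chi^2(g_+,g_-)\le C\eta^2\int v^2/p . \tag{6.10}$$

**Step 5. The signals are far apart.** We have $F_\pm(1)=F_0(1)(1\pm\eta U(1))/(1\pm\eta U(0))$. By the Cauchy–Schwarz inequality,
$$\|f_+-f_-\|\ge|F_+(1)-F_-(1)|\ge c\eta|I_N|,$$
where
$$I_N=U(1)-U(0)=\frac1{2\pi i}\oint_\Gamma\frac{\phi(z)\,dz}{z(1-z)G_0(z)}.$$
Move the contour from $\Gamma$ to $\partial Q$.

In Case A, we cross two poles. Their residues are equal and positive, and each is a fixed positive constant times $e^{-\kappa N\vartheta}$. The integral over $\partial Q$ is exponentially smaller. So for large $N$,
$$|I_N|\ge ce^{-\kappa N\vartheta}. \tag{6.11}$$

In Case B, we cross no pole. Outside any neighbourhood of $x_*$, the integral over $\partial Q$ is exponentially smaller than $e^{-\kappa N\vartheta}$. The gradient of $\omega$ vanishes at $x_*$, and Lemma 3.1(ii) gives
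$$\Psi(x_*+iy)=\Psi(x_*)\exp\big(-c_*y^2+O(|y|^3)\big),\qquad c_*=-\tfrac\kappa2\,\partial_x^2\omega(x_*)>0 .$$
The other factor of the integrand does not depend on $N$ and is nonzero at $x_*$. Substituting $y=y'/\sqrt N$ and using dominated convergence, we find that $\sqrt Ne^{\kappa N\vartheta}|I_N|$ has a positive limit.

In both cases, for large $N$,
$$\|f_+-f_-\|^2\ge c\eta^2N^{-1}e^{-2\kappa N\vartheta}. \tag{6.12}$$

**Step 6. Conclusion.** Take $N=\lceil\log n/(2\kappa\omega(-\sigma))\rceil$. By (6.9), $n\chi^2(h_+,h_-)\le C$. For $n_0=0$, take $\eta=\eta_0$. Theorem 7.4 and (6.12) give the lower bound
$$c(\log n)^{-1}n^{-\vartheta/\omega(-\sigma)}\ge cn^{-t}.$$

Now let $\mathcal G=\mathcal G_T$ and $n_0\ge1$. We are then in Case A. Moving the contour in the definition of $u$ to $\partial Q$ gives $|u|\le Ce^{-\kappa N\vartheta}$ on $[-T,0]$. By (6.6), the same bound holds for $v$ on $[0,T]$. Take
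$$\eta=\eta_0\min\big(1,\ e^{\kappa N\vartheta}n_0^{-1/2}\big).$$
By (6.10), $n_0\chi^2(g_+,g_-)\le C$. The Kullback–Leibler divergence between the two laws of the full data is therefore bounded. Theorem 7.4 and (6.11) give the lower bound $c\min(e^{-2\kappa N\vartheta},n_0^{-1})\ge c(n^{-t}\wedge n_0^{-1})$. □

### 6.5. Remaining Proofs

**Proof of Corollary 3.4.** For (i), apply Theorem 3.2 with $\mathcal U=\mathcal G$. Then apply Theorem 3.3 at laws $g$ with $\theta(g)$ arbitrarily close to $\theta(\mathcal G)$.

For (ii), let $0<t<\theta(g)$. The function $G$ has no zero on the compact set $A(\mathcal F)\cup E_t$. By continuity, the same holds for all laws in $\mathcal U_\delta(g)$ when $\delta$ is small. Then $(\mathcal F,\mathcal U_\delta(g))$ is separated and $\theta(\mathcal U_\delta(g))\ge t$. Theorems 3.2 and 3.3 give the result. □

**Proof of Theorem 3.5.** (i) We may assume $t>0$. Put $\varepsilon=1\wedge\sqrt{(1+\Xi)/n_0}$. By Lemma 6.1,
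$$(\tilde F-F)G=(\tilde F\tilde G-H)-\tilde F(\tilde G-G)\prec\varepsilon .$$
Fix a compact $L\subset\Pi$. For each $g\in\mathcal G$, there is a circle in $\Pi$ that surrounds $L$ and avoids the zeros of $G$. By compactness of $\mathcal G$, there are finitely many such circles and a constant $c>0$ such that every $g\in\mathcal G$ satisfies $|G|\ge c$ on one of them. The maximum principle gives $\tilde F-F\prec\varepsilon$.

The function $\tilde F-F$ is locally bounded on all of $\mathbb C\setminus K$, so Lemma 6.2 applies to it with $\beta=\infty$. By Lemma 3.1(iii), for a large fixed $\varrho$ we get $|\tilde F-F|\le C\varepsilon^t$ on the circle $|s|=\varrho$ and on the segment $[-i\varrho,i\varrho]$.

The function $s(\tilde F-F)(s)$ is holomorphic at infinity. Hence $|\tilde F-F|(s)\le C\varepsilon^t/|s|$ for $|s|\ge\varrho$. Plancherel's formula gives $\|\tilde f-f\|\le C\varepsilon^t$. Squaring and taking expectations proves (i).

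(ii) The upper bound is the smaller of those in (i) and Theorem 3.2. The lower bound is the second part of Theorem 3.3.

(iii) Let $\mathcal F_\delta=\{f_2\in\mathcal M:\|f_2-f\|\le\delta\}$. We claim that $(\mathcal F_\delta,\{g\})$ is separated for small $\delta$. Otherwise there are $f_k\to f$ in $\mathcal M$ and $z_k\in B(g)$ with $F_k(z_k)=0$. By (6.1), the $z_k$ are bounded. A limit point lies in $B(g)$, hence outside $K$, and is a zero of $F$. This contradicts the hypothesis.

By (i), $\tilde f\in\mathcal F_\delta$ with probability tending to $1$. On this event, Lemma 6.1 and Proposition 6.3, the latter applied to $\mathcal F_\delta$, give $\|\tilde f-f\|^2\le C(1+\Xi)n^{-t}$. □

**Proof of Proposition 4.1.** By Lemma 6.1 and Markov's inequality, $\Xi\le\log n$ with probability tending to $1$. On this event $\hat b\le b$. The selected pair then lies in $\mathcal E_b\times\mathcal G$ and has criterion at most $\log n$. Lemma 6.1 and Proposition 6.3 give $\|\tilde f_{\hat b}-f\|^2\le C(\log n/n)^{t'}$ for every $0<t'<\theta(g)$. Take $t'>t$. □

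## 7. USEFUL RESULTS

**Theorem 7.1** (Extended maximum principle, [17, Sec. 3.6]). *Let $D$ be a domain contained in a half-plane, and let $w$ be subharmonic and bounded above on $D$. If $\limsup w\le0$ at every finite boundary point, then $w\le0$ on $D$.*

**Theorem 7.2** (Cauchy–Pompeiu formula, [10, Sec. 1.2]). *Let $W$ be smooth on $\mathbb C$, with a finite limit at infinity and with $\bar\partial W$ compactly supported. Then*
$$W(s)=W(\infty)+\frac1\pi\iint\frac{\bar\partial W(x+iy)}{s-(x+iy)}\,dx\,dy .$$

**Theorem 7.3** (A case of the Nevanlinna representation, [18, Ch. 6]). *Let $F$ be holomorphic off $[-b,-a]$ and real on the rest of the real axis. Suppose that $F(\infty)=0$ and that $\Im F\le0$ in the upper half-plane. Then $F(s)=\int(s+\lambda)^{-1}\nu(d\lambda)$ for a finite nonnegative measure $\nu$ on $[a,b]$.*

**Theorem 7.4** (Two-point bound, [19, Th. 2.2]). *Let $\mathbb P_\pm$ be two laws of the data, with targets $f_\pm$. If their Kullback–Leibler divergence is at most $C_0$, then every estimator satisfies*
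$$\max_\pm\mathbb E_\pm\|\hat f-f_\pm\|^2\ge\tfrac1{16}e^{-C_0}\|f_+-f_-\|^2 .$$
*For product laws, this divergence is at most the sum of the $\chi^2$ divergences of the factors.*
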